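\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, dsfont, hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\var}{\mathrm{var}}
\newcommand*{\ind}{\mathds{1}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\Sob}{\mathcal{S}}
\newcommand*{\Lip}{\mathcal{L}}
\newcommand*{\Id}{\mathrm{Id}}
\newcommand*{\fh}{\widehat{f}}
\newcommand*{\Inet}{\widehat{I}_{\mathrm{AdaNet}}}
\DeclareMathOperator{\rmse}{RMSE}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Unbiased Monte Carlo that adapts to anisotropy and smoothness in every
dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

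\begin{document}
\maketitle

\begin{abstract}
A preliminary sample may be used to tailor a Monte Carlo design to the
integrand without introducing bias. We study what this can achieve on $[0,1]^s$
for all sample sizes $N$, including $N\ll 2^s$. We construct an unbiased
estimator which is a plain average of $N$ values of the integrand, has no
tuning parameter, and requires at most $2N$ evaluations. For every
square-integrable function, we bound its variance by the errors of the best
sparse Walsh approximations, with no logarithmic factor and no dependence on
$s$. We then prove matching lower bounds. The same estimator is minimax on every
weighted anisotropic $L^2$ Sobolev ball, up to a factor that depends only on the
largest order of differentiation. It is also minimax, up to an absolute factor,
on the Lipschitz class of every weighted Euclidean distance. No stratification
into rectangles and no fixed linear rule has this property. The results are
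theoretical, and the constants we obtain are large.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

Consider the integral
\[ I(f)=\int_{[0,1]^s} f(x)\,\mathrm{d}x . \]
Averaging $f$ over $N$ independent uniform points gives an RMSE (root mean
square error) of order $N^{-1/2}$ in any dimension. This average is unbiased,
and it is non-negative when $f$ is. Both properties are needed in
pseudo-marginal samplers, and the first one makes it possible to pool
independent runs. One would like to reduce the error while keeping them.

Stratification does so, but the estimator of Haber (1966) needs at least $2^s$
points and treats all coordinates alike. Chopin, Wang and Gerber (2025) proposed
to learn the strata instead, by fitting a decision tree to a preliminary sample.
They obtained rates $N^{-1/2-\rho}$, with $\rho>0$ below the optimal exponent,
and observed gains in dimensions as large as $50$. Their work raises two
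questions. Given $N$, $s$ and the importance of each coordinate, what is the
smallest possible error? And can an unbiased method of linear cost reach it
without being told which coordinates matter, or how smooth $f$ is?

\subsection{Optimal rates and dimension}

Bakhvalov (1959) showed that the best rate for $r$ times differentiable
functions is $N^{-1/2-r/s}$. Unbiased estimators reach this rate (Chopin and
Gerber, 2024), even when $r$ is unknown (Krieg and Novak, 2017; Ullrich, 2017).
The constants in these results depend on $s$, so they say little unless $N$ is
exponential in $s$. Bounds that are sharp in both $N$ and $s$ are known for
deterministic rules (Hinrichs et al., 2017). For randomised rules, Krieg (2019)
obtained dimension-free upper bounds through control variates. His method must
be given the function class, in the form of an ordered basis.

\subsection{Random nets and bias}

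Another strategy is to take the median of several randomised quasi-Monte Carlo
estimates (Goda and L'Ecuyer, 2022; Pan and Owen, 2023). This adapts to unknown
smoothness, with near-optimal rates that are free of the dimension under
summability conditions (Pan, 2025). The reason is that most random designs are
very accurate, and the median ignores the few that are not. However, it also
ignores rare events that do contribute to the integral. If $f$ is the indicator
of a set of volume $v\to0$, the median of three estimates has expectation
$\OO(v^2)$ rather than $v$.

\subsection{Proposed approach}

We keep the two-step structure of Chopin, Wang and Gerber (2025), but use the
preliminary sample to choose a random digital net rather than a tree. The chosen
net is then shifted afresh, which makes the estimator unbiased.

The difficulty is that a budget of $\OO(N)$ evaluations allows a net of size $N$
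to be tried only a bounded number of times. This is too few to assess its
variance reliably. We show that it suffices to test small sub-nets many times.
Defects that could dominate the variance are visible on these sub-nets, and
those that remain invisible are harmless on average.

\subsection{Plan and notations}

Section~\ref{sec:algo} describes the estimator, Section~\ref{sec:conv} states
the results, and Section~\ref{sec:ex} works out two examples.
Section~\ref{sec:disc} discusses limitations. The proofs are in an appendix.

We write $\N=\{0,1,\dots\}$ and $1:n=\{1,\dots,n\}$. The letters $c$ and $C$
denote positive constants, which may change from line to line and depend only on
their subscripts. For a class $\mathcal F$ of functions, the minimax error is
\[ e_N(\mathcal F)=\inf_{\widehat I}\sup_{f\in\mathcal F}\rmse(\widehat I). \]
The infimum is over all measurable randomised algorithms that use at most $N$
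values of $f$. They may be biased, choose their points sequentially, and know
$\mathcal F$.

\section{Proposed algorithm}\label{sec:algo}

\subsection{Random digital nets}

We identify $x\in[0,1]^s$ with its binary digits, $x_i=\sum_{a\ge1}x_{i,a}2^{-a}$
(the ambiguous points form a null set), and write $\oplus$ for digit-wise
addition modulo 2. A frequency $\kappa\in\N^s$, with
$\kappa_i=\sum_{a\ge1}\kappa_{i,a}2^{a-1}$, defines the Walsh function
$w_\kappa(x)=(-1)^{\sum_{i,a}\kappa_{i,a}x_{i,a}}$. These functions form an
orthonormal basis of $L^2$, and we let $\fh(\kappa)=I(fw_\kappa)$. Linear
independence of frequencies always refers to their digits, modulo 2.

Let $N=2^k$. A \emph{random net} is a list $H=(H_1,\dots,H_k)$ of independent
uniform points. For $0\le t\le k$ and a shift $u\in[0,1]^s$, set
\[ Q_t(u)=2^{-t}\sum_{e\in\{0,1\}^t}f(u\oplus e_1H_1\oplus\dots\oplus e_tH_t). \]
Since $w_\kappa(x\oplus y)=w_\kappa(x)w_\kappa(y)$, we have, in $L^2$,
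\[ Q_t=\sum_{\kappa\in D_t}\fh(\kappa)w_\kappa,\qquad
   D_t=\{\kappa: w_\kappa(H_1)=\dots=w_\kappa(H_t)=1\}. \]
Hence, given $H$ and for a uniform shift $U$, $Q_k(U)$ has mean $I(f)$ and
variance
\[ V(H)=\sum_{\kappa\in D_k\setminus\{0\}}\fh(\kappa)^2 . \]
Note that $D_k\subset D_t$. Moreover, for linearly independent frequencies,
\begin{equation}\label{eq:indep}
  \pr\big(\kappa^{(1)},\dots,\kappa^{(j)}\in D_t\big)=2^{-tj}.
\end{equation}
Any two distinct non-zero frequencies are linearly independent.

\subsection{Proposed estimator}

Let $L=\lfloor k/7\rfloor$. For a level $l\in1:L$, put $m=2^l$ and define the
\emph{score} of a net as
\[ S_l=\max_{i\in1:m}\big|Q_{k-7l}(U_i)-Q_{k-7l}(U_i')\big| , \]
where the uniform shifts $U_i,U_i'$ are drawn independently each time a score is
computed. The first step of the algorithm is as follows.
\begin{enumerate}
\item For each level $l$, draw $4m^2$ independent random nets. Let $\theta_l$ be
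  the $m$-th largest of their scores $S_l$.
\item Draw further independent nets $H^{(1)},\dots,H^{(2^L)}$, the
  \emph{candidates}. At level $l$, compute the scores of the first $2^l$
  candidates. One of these \emph{passes} level $l$ if $S_l\le\theta_l$.
\item Find the smallest $l\in1:L$ such that one of the first $2^l$ candidates
  passes all of the levels $l,\dots,L$, and select the first such candidate. If
  there is no such $l$, select $H^{(1)}$.
\end{enumerate}
In the second step, we draw a new uniform shift $U$ and return
\[ \Inet=Q_k(U), \]
computed with the selected net. This is an equally weighted average of $N$
values of $f$. It is unbiased for every integrable $f$, even conditionally on
the first step, so repeating the second step gives an unbiased estimate of its
variance.

\subsection{Complexity, and arbitrary budgets}

Level $l$ costs $(4m^2+m)\times2m\times N/m^7\le9N/m^4$ evaluations, and these
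costs sum to less than $N$. The estimator therefore requires at most $2N$
evaluations. It requires $\OO(sN)$ operations, if drawing a uniform variate or
applying $\oplus$ to two reals counts as one. For an arbitrary budget, one takes
the largest power of two that fits; this changes only the constants below.

\section{Convergence study}\label{sec:conv}

\subsection{Relation to the existing literature}

Our nets are the completely random designs used by Pan (2025). The separation
between a few large coefficients and a tail is standard in the analysis of
medians, and appears in the sketching algorithm of Charikar et al.\ (2002). Goda
(2024) also selects one of several random designs, but by means of a worst-case
criterion that requires the function class. What is new here is a selection that
relies only on values of $f$ and loses only a constant factor.

Our lower bounds use Bakhvalov's method of averaging over a random integrand.
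Squared kernels were used for deterministic lower bounds by Vyb\'iral (2020),
and Gaussian matrices accessed through matrix-vector products by Simchowitz et
al.\ (2018). We combine these ideas with a random partition in the spirit of
Kindler et al.\ (2008). The main task is to make the random integrand Lipschitz
everywhere, for arbitrary weights, without revealing more about its integral.

\subsection{An oracle inequality}

For $M\ge1$, let
\[ \sigma_M(f)^2=\min_{A\ni0,\ |A|\le M}\ \sum_{\kappa\notin A}\fh(\kappa)^2 . \]
An oracle that knew the best $M$ Walsh functions and their coefficients could
use them as a control variate, and would obtain the variance $\sigma_M(f)^2/N$.
Standard Monte Carlo corresponds to $M=1$.

\begin{thm}\label{thm:oracle}
For all $r\ge1$, $s\ge1$, $N=2^k$ and $f\in L^2([0,1]^s)$,
\[ \var\big[\Inet\big]\le\frac{C_r}{N}\,
   \max_{M\in1:N}\Big(\frac MN\Big)^{2r}\sigma_M(f)^2 . \]
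\end{thm}

The estimator does not depend on $r$. Its variance never exceeds that of
standard Monte Carlo by more than an absolute factor.

The bound is sharp in the following sense. Let $\varepsilon_M$ be
non-increasing, with $M^r\varepsilon_M$ non-decreasing. On the class defined by
$\sigma_M(f)\le\varepsilon_M$ for all $M$, the RMSE is at most
$C_r\varepsilon_N/\sqrt N$. This class contains all the functions equal to
$\pm\varepsilon_{2N}$ on each of $2N$ equal slices along the first axis. If the
signs are random, any algorithm leaves at least $N$ of them unseen, so
$e_N\ge\varepsilon_{2N}/(2\sqrt N)$.

\subsection{Unknown weights and smoothness}

Fix orders $r_1,\dots,r_s\in1:r$ and weights $\beta_1,\dots,\beta_s\ge0$, not
all zero. Let $\Sob_\beta$ be the set of continuous functions whose weak
derivatives satisfy
\[ \sum_{i=1}^s\beta_i^{-2}\sum_{j=1}^{r_i}\|\partial_i^jf\|_2^2\le1 . \]
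No periodicity is assumed. For $z\in\N^s$, let
$|z|_\beta=(\sum_iz_i^{2r_i}/\beta_i^2)^{1/2}$, and define
\[ \nu_N=\min\big\{t:\ \#\{z\in\N^s:|z|_\beta\le t\}>N\big\}. \]
When $\beta_i=0$, it is understood that $f$ does not depend on $x_i$ and that
$z_i=0$.

\begin{thm}\label{thm:sob}
For all $s$, all such weights and orders, and all $N=2^k$,
\[ \frac{c_r}{\nu_N\sqrt N}\le e_{2N}(\Sob_\beta)\le
   \sup_{f\in\Sob_\beta}\rmse\big(\Inet\big)\le\frac{C_r}{\nu_N\sqrt N}. \]
\end{thm}

Thus knowing the $2s$ parameters $(\beta_i,r_i)$, allowing bias, and sampling
sequentially are together worth only a constant factor. In particular, the
estimator reaches Bakhvalov's rate in the number of active coordinates.

\begin{cor}\label{cor:sparse}
Assume that $f\in\mathcal C^r([0,1]^s)$ depends on only $s_0\ge1$ coordinates,
and that $|\partial_i^jf|\le1$ for all $i$ and $0\le j\le r$. Then
$\rmse(\Inet)\le C_rN^{-1/2-r/s_0}$ for all $N=2^k$.
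\end{cor}

\subsection{Lipschitz functions}

Let $\Lip_\beta$ be the set of functions such that
\[ |f(x)-f(y)|\le\Big(\sum_{i=1}^s\beta_i^2(x_i-y_i)^2\Big)^{1/2}
   \quad\text{for all }x,y. \]
This is the upper inequality in Theorem~2 of Chopin, Wang and Gerber (2025). We
do not assume monotonicity, and we omit their lower inequality, which would make
$f$ injective and so cannot hold when $s\ge2$. The class $\Lip_\beta$ is a
subset of $\Sob_\beta$ with all $r_i=1$, since it constrains the gradient at
every point rather than on average. It turns out to be just as hard.

\begin{thm}\label{thm:lip}
Define $\nu_N$ with $r_1=\dots=r_s=1$. There are absolute constants $c,C$ such
that, for all $s$, all weights and all $N=2^k$,
\[ \frac{c}{\nu_N\sqrt N}\le e_{2N}(\Lip_\beta)\le
   \sup_{f\in\Lip_\beta}\rmse\big(\Inet\big)\le\frac{C}{\nu_N\sqrt N}. \]
\end{thm}

\subsection{Trees and fixed designs}

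The next two results show that neither a tree nor a design fixed in advance can
replace $\Inet$ in Theorem~\ref{thm:lip}.

\begin{prop}\label{prop:tree}
Let $f\in\mathcal C^1([0,1]^s)$ satisfy $\partial_if\ge\lambda>0$ for $i\in1:d$.
Consider a stratified estimator with $N$ independent points and rectangular
strata, each containing at least one point. Even if the strata and the
allocation depend on $f$, its variance is at least $d\lambda^2N^{-1-2/d}/12$.
\end{prop}

\begin{prop}\label{prop:lin}
Let $s\ge2N$, and let $\widehat I=\sum_{n=1}^NW_nf(X_n)$, where the joint law of
the weights and points does not depend on $f$. There are $i,j$ such that
$\rmse(\widehat I)\ge1/(2\sqrt N)$ for $f(x)=2\cos(\pi x_i)\cos(\pi x_j)$.
\end{prop}

For these last functions, Corollary~\ref{cor:sparse} shows that the RMSE of
$\Inet$ decreases faster than any power of $N$, uniformly in $s$, $i$ and $j$.

\section{Examples}\label{sec:ex}

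\subsection{Equal weights}

Take $\beta_i=r_i=1$. K\"uhn, Mayer and Ullrich (2016) determined, up to
absolute factors, the radius at which a Euclidean ball contains $N$ points of
$\mathbb Z^s$. Their estimate also applies to $\N^s$, because $\mathbb Z$ embeds
in $\N$ by a map that at most doubles absolute values. It reads
\[ \nu_N^2\asymp\begin{cases}
  1, & N\le s,\\
  \log N/\log(1+s/\log N), & s<N\le2^s,\\
  sN^{2/s}, & N>2^s.
\end{cases} \]
By Theorem~\ref{thm:lip}, this is the largest factor by which the worst-case
variance of standard Monte Carlo can be reduced on $\Lip_\beta$. For instance,
with $N=s^a$, $a\ge1$ and $s$ large, the factor is of order $a$.

Now apply Proposition~\ref{prop:tree} to $f(x)=s^{-1/2}\sum_ix_i$. In the worst
case, a tree gains at most a constant factor when $N\le2^s$. For larger $N$, its
variance exceeds the optimal one by a factor of order at least $s$.

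\subsection{Decreasing weights}

Chopin, Wang and Gerber (2025) use $f(x)=\exp(\sum_ii^{-2}x_i)$ as a test
function. It factorises over the digits of $x$, which gives
\[ \sum_\kappa|\fh(\kappa)|^p
   =I(f)^p\prod_{i,a}\big\{1+\tanh^p(i^{-2}2^{-a-1})\big\}\le C_p,
   \qquad 1/2<p<2 . \]
Keeping the largest coefficients, we get $\sigma_M(f)\le C_pM^{1/2-1/p}$.
Theorem~\ref{thm:oracle} then yields
$\rmse(\Inet)\le C_\varepsilon N^{-2+\varepsilon}$ for every $\varepsilon>0$,
uniformly in $s$. In contrast, Proposition~\ref{prop:tree} with $d=k$ and
$\lambda=k^{-2}$ shows that every tree has an RMSE of at least $(48Nk^3)^{-1/2}$
when $s\ge k=\log_2N\ge1$.

\section{Discussion and future work}\label{sec:disc}

On the classes studied here, a preliminary sample suffices to make an unbiased
average optimal in every dimension. The constants in our proofs are very large,
the numbers in the algorithm were chosen to keep the proofs short, and we have
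run no experiments. Calibrating the selection step for realistic values of $N$
is a natural next task. On the theoretical side, our only dimension-free lower
bound under a pointwise constraint on derivatives is Theorem~\ref{thm:lip}. We
do not know whether $\Inet$ is also optimal within an absolute factor under the
constraints $|\partial_if|\le\beta_i$.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakhvalov, N.~S. (1959). On the approximate calculation of multiple
  integrals. English translation in \emph{J. Complexity} 31 (2015), 502--516.
\item Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent
  items in data streams. \emph{Proc. ICALP}.
\item Chopin, N. and Gerber, M. (2024). Higher-order Monte Carlo through cubic
  stratification. \emph{SIAM J. Numer. Anal.} 62, 229--247.
\item Chopin, N., Wang, H. and Gerber, M. (2025). Adaptive stratified Monte
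  Carlo using decision trees. arXiv:2501.04842.
\item Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte
  Carlo rules of arbitrary high order. \emph{SIAM J. Numer. Anal.} 46.
\item Goda, T. (2024). A randomized lattice rule without component-by-component
  construction. arXiv preprint.
\item Goda, T. and L'Ecuyer, P. (2022). Construction-free median quasi-Monte
  Carlo rules for function spaces with unspecified smoothness and general
  weights. \emph{SIAM J. Sci. Comput.} 44.
\item Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Math. Comp.}
  20, 361--368.
\item Hinrichs, A., Novak, E., Ullrich, M. and Wo\'zniakowski, H. (2017).
  Product rules are optimal for numerical integration in classical smoothness
  spaces. \emph{J. Complexity} 38.
\item Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. (2008). Spherical
  cubes and rounding in high dimensions. \emph{Proc. FOCS}.
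\item Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation.
  \emph{Constr. Approx.} 49.
\item Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate
  integration. \emph{Found. Comput. Math.} 17.
\item K\"uhn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new
  preasymptotics for the approximation numbers of Sobolev embeddings.
  \emph{SIAM J. Numer. Anal.} 54.
\item Pan, Z. (2025). Dimension-independent convergence rates of randomized nets
  using median-of-means. arXiv:2505.13815.
\item Pan, Z. and Owen, A.~B. (2023). Super-polynomial accuracy of one
  dimensional randomized nets using the median of means. \emph{Math. Comp.} 92.
\item Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity
  lower bounds for PCA via finite sample deformed Wigner law. \emph{Proc. STOC}.
\item Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors.
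  arXiv:1407.1870.
\item Ullrich, M. (2017). A Monte Carlo method for integration of multivariate
  smooth functions. \emph{SIAM J. Numer. Anal.} 55.
\item Vyb\'iral, J. (2020). A variant of Schur's product theorem and its
  applications. \emph{Adv. Math.} 368.
\item Welch, L.~R. (1974). Lower bounds on the maximum cross correlation of
  signals. \emph{IEEE Trans. Inform. Theory} 20.
\end{list}
\end{small}

\appendix
\section*{Proofs}

\subsection*{Proof of Theorem~\ref{thm:oracle}}

The result is trivial if $f$ is almost everywhere constant. Otherwise, rescale
$f$ so that $\max_{M\le N}(M/N)^{2r}\sigma_M(f)^2=N$. We must show that the
selected net satisfies $\E[V]\le C_r$.

For $\delta\in(0,1]$, taking $M=\lceil\delta N\rceil$ gives a set $A_\delta$ of
non-zero frequencies such that
\begin{equation}\label{eq:tail}
  |A_\delta|\le\delta N,\qquad
  \sum_{\kappa\notin A_\delta\cup\{0\}}\fh(\kappa)^2\le N\delta^{-2r}.
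\end{equation}
Let $p=2/(2r+1)$ and $y\ge1$. The choices $\delta=y^{-p}$ and $\delta=1$ give,
respectively,
\begin{equation}\label{eq:count}
  \#\{\kappa\ne0:|\fh(\kappa)|\ge y\}\le2Ny^{-p},\qquad
  \sum_{\kappa\ne0:\ |\fh(\kappa)|<y}\fh(\kappa)^2\le2Ny^2 .
\end{equation}
Since $\sigma_1(f)^2\le N^{2r+1}$, we also have $|\fh(\kappa)|^p\le N$ for
$\kappa\ne0$.

At level $l$, we write $m=2^l$, $D=D_{k-7l}$, $Q=Q_{k-7l}$, $A=A_{m^{-12}}$ and
$t_l=m^{7+12r}$. A non-zero frequency belongs to $D$ with probability $m^7/N$.
We first bound the score of a typical net.

\begin{lem}\label{lem:typ}
For a random net and $l\in1:L$, $\pr(S_l>t_l)\le1/(8m)$.
\end{lem}

\begin{proof}
The set $D$ meets $A$ with probability at most $m^{-5}$. If it does not, then
$Q=I(f)+T$, where $T$ is the part of $Q$ with frequencies outside $A\cup\{0\}$.
By \eqref{eq:tail}, $\E\|T\|_2^2\le m^{7+24r}$. Chebyshev's inequality and a
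union bound over the $m$ pairs of shifts give
\[ \pr(S_l>t_l)\le m^{-5}+2m^{8+24r}/t_l^2\le2m^{-5}\le1/(8m). \qedhere \]
\end{proof}

The key step is that, on average, nets with moderate scores have a small
variance. Let $\eta=p/(14+48r)$.

\begin{lem}\label{lem:key}
For a random net and $l_0\in1:(L+1)$,
\[ W_{l_0}:=\E\big[V\,\ind\{S_l\le t_l\text{ for all }l_0\le l\le L\}\big]
   \le C_r4^{l_0/\eta}. \]
\end{lem}

\begin{proof}
Let $\mathcal E$ be the event in the indicator. Then
\[ W_{l_0}=\frac1N\sum_{\kappa\ne0}\fh(\kappa)^2\,
   \pr(\mathcal E\mid\kappa\in D_k). \]
By \eqref{eq:count}, the terms with $|\fh(\kappa)|<2^{l_0/\eta}$ contribute at
most $2\times4^{l_0/\eta}$.

Now fix $\kappa\ne0$ with $y=|\fh(\kappa)|\ge2^{l_0/\eta}$, and choose $m=2^l$
such that $m\le y^\eta<2m$. Then $l\ge l_0$ and $m^{7+24r}\le y^{p/2}$. This
implies $m^7\le N$, so that $l\le L$, and also $t_l\le y$. We condition on
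$\kappa\in D_k$, which implies $\kappa\in D$. Write $Q=I(f)+B+T$, where $B$
collects the frequencies in $(A\cup\{\kappa\})\cap D$ and $T$ the other non-zero
ones. Let $j=\lceil1/\eta\rceil$. We exclude two events.

First, the frequencies of $B$ may span a space of dimension greater than $j$.
Then $j$ elements of $A\cap D$ form, together with $\kappa$, an independent
family. By \eqref{eq:indep}, this has conditional probability at most
$(|A|m^7/N)^j\le m^{-5j}$.

Second, we may have $\|T\|_2^2>4^{-j}y^2/2$. By \eqref{eq:indep} for pairs, the
conditional expectation of $\|T\|_2^2$ is still at most $m^{7+24r}\le y^{p/2}$.
So this has conditional probability at most $2\times4^jy^{p/2-2}$.

Fix a net for which neither event occurs. Then $B(U)$ is a function of at most
$j$ independent fair signs, so it equals its maximum with probability at least
$2^{-j}$, and likewise for its minimum. These two values differ by at least
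$2y$, because $|I(Bw_\kappa)|=y$. Hence $|B(U)-B(U')|\ge2y$ with probability at
least $2\times4^{-j}$. By Chebyshev's inequality, $|T(U)-T(U')|\ge y$ with
probability at most $4^{-j}$. Each pair of shifts therefore gives
$|Q(U)-Q(U')|>y\ge t_l$ with probability at least $4^{-j}$.

Altogether, since $m>y^\eta/2$,
\[ \pr(\mathcal E\mid\kappa\in D_k)\le
   m^{-5j}+2\times4^jy^{p/2-2}+\exp(-4^{-j}m)\le C_ry^{p/2-2}. \]
The remaining terms of $W_{l_0}$ thus contribute at most
$C_rN^{-1}\sum|\fh(\kappa)|^{p/2}$, where the sum is over $\kappa\ne0$ with
$|\fh(\kappa)|\ge1$. Grouping the coefficients in dyadic ranges and using
\eqref{eq:count}, this is at most $C_r\sum_{i\ge0}2^{-ip/2}\le C_r$.
\end{proof}

It remains to analyse the selection. Call level $l$ \emph{faulty} if
$\theta_l>t_l$, or if, given $\theta_l$, a new net has $S_l>\theta_l$ with
probability greater than $1/(2m)$.

The first case requires $m$ of the $4m^2$ reference scores to exceed $t_l$,
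whereas by Lemma~\ref{lem:typ} the expected number is at most $m/2$. For the
second case, let $q=\inf\{x:\pr(S_l>x)\le1/(2m)\}$. This case requires
$\theta_l<q$, so that fewer than $m$ reference scores are at least $q$, whereas
the expected number is at least $2m$. By Chernoff's bounds, level $l$ is faulty
with probability at most $2e^{-m/6}$. Let $\Lambda$ be the largest faulty level,
or $0$ if there is none.

We now condition on the thresholds; the candidates and their scores remain
independent. Let $\hat l$ be the level found in step 3, with $\hat l=L+1$ if
there is none.

If $\hat l\le\Lambda+1$, the selected candidate is among the first
$2^{\Lambda+1}$ and satisfies $S_l\le t_l$ for all $l>\Lambda$.

If $\hat l=l\ge\Lambda+2$ and candidate $i$ is selected, then $i\le2^l$, and its
scores satisfy the same bounds from level $l$ onwards. In addition, at least
$2^{l-1}-1$ specified other candidates each fail one of the levels
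$l-1,\dots,L$. None of these levels is faulty, so each does so with probability
at most $\sum_{a\ge1}2^{-a-1}=1/2$.

The selected net therefore satisfies
\[ \E[V\mid\theta_1,\dots,\theta_L]\le
   2^{\Lambda+1}W_{\Lambda+1}+\sum_{l=2}^{L+1}2^l\,W_l\,2^{1-2^{l-1}} . \]
By Lemma~\ref{lem:key}, $W_l$ grows at most exponentially in $l$, while
$\pr(\Lambda=l)\le2\exp(-2^l/6)$ for $l\ge1$. The expectation of the right-hand
side is thus at most $C_r$.

\subsection*{Proof of Theorem~\ref{thm:sob}: upper bound}

We discard the coordinates with $\beta_i=0$, and assume
$\beta_1\ge\dots\ge\beta_s>0$, so that $\nu_1=1/\beta_1$. We first note that
\begin{equation}\label{eq:doubling}
  \nu_N\le(6N/M)^r\nu_M\qquad\text{for all integers }1\le M\le N.
\end{equation}
Indeed, let $j=\lceil N/M\rceil$. In each $z$ with $|z|_\beta\le\nu_M$, replace
$z_1$ by $jz_1+e$, for $0\le e<j$. This gives more than $N$ distinct vectors.
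They satisfy $|\cdot|_\beta\le(3j)^r\nu_M$, because $jz_1+e\le2j\max(z_1,1)$ and
$\nu_M\ge1/\beta_1$.

The next lemma relies on the grouping of Walsh frequencies used by Dick (2008).

\begin{lem}\label{lem:walsh}
For each integer $r\ge1$ there is a bijection $\iota_r$ of $\N$, with
$\iota_r(0)=0$, such that, for all $i$ and all real $x\ge1$,
\[ \sum_{\kappa:\ \iota_r(\kappa_i)\ge x}\fh(\kappa)^2\le
   C_rx^{-2r}\sum_{j=1}^r\|\partial_i^jf\|_2^2 . \]
\end{lem}

\begin{proof}
List the positions of the non-zero digits of an integer in decreasing order,
$a_1>a_2>\dots$, and pad the list with zeros. Group the integers according to
$(a_1,\dots,a_r)$. A group has at most $2^{a_r}$ elements.

Suppose that $j\ge1$ of these positions are non-zero, and let $\tau_a$ be the
operator that flips digit $a$ of $x_i$. Then
$\prod_{u\le j}\frac12(1-\tau_{a_u})$ is the projection on the frequencies that
contain these $j$ digits. Applied to $f$, it gives $\pm2^{-j}$ times an iterated
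difference with steps $2^{-a_1},\dots,2^{-a_j}$, based at the point where these
digits are zero. Write this difference as an integral of $\partial_i^jf$ and
apply Minkowski's inequality. This shows that the sum of $\fh(\kappa)^2$ over
$\kappa_i$ in the group is at most $4^{-(a_1+\dots+a_r)}\|\partial_i^jf\|_2^2$.

Give the group the index $\ell=2(a_1+\dots+a_r)+a_r$, so that this bound is
$2^{a_r-\ell}\|\partial_i^jf\|_2^2$. At most $\{1+\ell-(2r+1)a\}^r$ groups have
index $\ell$ and $a_r=a$, where $a\le\ell/(2r+1)$. Hence the sum of $2^{a_r}$
over the groups of index $\ell$ is at most $C_r2^{\ell/(2r+1)}$. This bounds the
number of integers of index $\ell$. For $\ell\ge1$, it also bounds their total
contribution by $C_r2^{-2r\ell/(2r+1)}\sum_j\|\partial_i^jf\|_2^2$. It suffices
to let $\iota_r$ rank the integers by increasing index.
\end{proof}

Let $\mu_f$ be the measure on $\N^s$ with mass $\fh(\kappa)^2$ at
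$(\iota_{r_i}(\kappa_i))_{i\le s}$. The following lemma is used for this upper
bound and again for Theorem~\ref{thm:lip}. It reduces arbitrary weights to a
grid on $d$ coordinates, together with $b$ blocks of $n$ further coordinates.

\begin{lem}\label{lem:struct}
Let $\gamma_1\ge\dots\ge\gamma_s>0$ with $\gamma_1\ge1$. There is a finite set
$A\subset\N^s$ with the following properties.
\begin{itemize}
\item[(a)] $A$ contains every $z$ with $|z|_\gamma\le1$, and $\mu_f(A^c)\le C_r$
  for all $f\in\Sob_\gamma$.
\item[(b)] For every $K\ge1$, there are integers $d,n,q_1,\dots,q_d\ge1$ and
  $b\ge0$, with $d+bn\le s$, such that
  \[ \sum_{i\le d}\frac{(q_i-1)^{2r_i}}{\gamma_i^2}+\frac b{\gamma_{d+bn}^2}
     \le C_{r,K},\qquad n^b\prod_{i\le d}q_i\ge K^d|A| . \]
\end{itemize}
\end{lem}

\begin{proof}
Let $s'$ be the number of $i$ with $\gamma_i\ge1$. Let $m\le s'$ be the least
positive integer such that $\gamma_i^2\log(i/m)\le m$ for all $i\le s'$. There
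is an integer $p\in[m,s']$ with
\begin{equation}\label{eq:witness}
  \gamma_p^2\log(2p/m)\ge m/2 .
\end{equation}
For $m=1$, take $p=1$. Otherwise, take an index at which the condition fails for
$m-1$. Define
\[ t_i=\big\lceil(\gamma_i^2/m)^{1/(2r_i)}\big\rceil,\quad
   \psi_i(x)=\frac{t_i^{2r_i-1}x}{\gamma_i^2}\,\ind\{x\ge t_i\},\quad
   A=\Big\{z:\sum_i\psi_i(z_i)\le1\Big\}. \]

The first claim in (a) holds because $\psi_i(x)\le x^{2r_i}/\gamma_i^2$.
Integrating the tail bound of Lemma~\ref{lem:walsh} gives
\[ \int\psi_i(z_i)\,\mathrm d\mu_f\le
   C_r\gamma_i^{-2}\sum_{j\le r_i}\|\partial_i^jf\|_2^2, \]
and the second claim follows by Markov's inequality.

For (b), let $d=\min(3m,s')$. Elements of $A$ have $z_i=0$ for $i>s'$, so
\[ |A|\le e^{2m}\prod_{i\le s'}Z_i,\qquad Z_i=\sum_{x\in\N}e^{-2m\psi_i(x)}. \]
We always have $Z_i\le t_i+\gamma_i^2/(2mt_i^{2r_i-1})\le3t_i/2$. For
$d<i\le s'$, the definition of $m$ gives $t_i=1$ and
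$e^{-2m/\gamma_i^2}\le(m/i)^2\le1/9$, so that $Z_i\le1+\frac98(m/i)^2$. Therefore
\[ |A|\le e^{2m}(3/2)^{3m}e^{3m/8}\prod_{i\le d}t_i\le e^{4m}\prod_{i\le d}t_i. \]
With $B=\lceil e^4K^3\rceil$, it is thus enough to obtain
$n^b\prod q_i\ge B^m\prod t_i$. Note that $(t_i-1)^{2r_i}\le\gamma_i^2/m$.

If $p\le B^2m$, take $b=0$, $n=1$, $q_i=Bt_i$ for $i\le m$, and $q_i=t_i$ for
$m<i\le d$. For $i\le m$, \eqref{eq:witness} gives
$\gamma_i^2/m\ge1/\{2\log(2B^2)\}$, hence $q_i^{2r_i}\le C_{r,K}\gamma_i^2/m$.
Both inequalities follow.

If $p>B^2m$, put $\ell=\log(2p/m)\ge2\log B$, and take
\[ q_i=t_i,\qquad b=\lceil2m(\log B)/\ell\rceil\le m,\qquad
   n=\lfloor p/m\rfloor-3\ge e^{\ell/2}. \]
Then $d+bn\le p$ and $n^b\ge B^m$. By \eqref{eq:witness} and $\gamma_p\ge1$, we
have $b\le(4\log B+1)\gamma_p^2$. Both inequalities follow again.
\end{proof}

Let $t\ge\nu_1$, and apply the lemma with $\gamma=t\beta$ and $K=1$. Consider
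the vectors with $0\le z_i<q_i$ for $i\le d$, a single $1$ in each of the next
$b$ blocks of length $n$, and zeros elsewhere. By (b), there are at least $|A|$
of them, and they satisfy $|z|_\beta\le R\,t$, where $R$ depends only on $r$.

Now let $f\in\Sob_\beta$ and $t=\nu_M/(2R)$. If $t\ge\nu_1$, the above gives
$|A|\le M$, and (a) applied to $tf$ gives $\sigma_M(f)\le C_r/t$. If $t<\nu_1$,
Lemma~\ref{lem:walsh} with $x=1$ gives
$\sigma_M(f)\le\sigma_1(f)\le C_r\beta_1\le C_r/t$. In both cases, by
\eqref{eq:doubling},
\[ \sigma_M(f)\le C_r/\nu_M\le C_r(N/M)^r/\nu_N\qquad(M\le N). \]
Theorem~\ref{thm:oracle} now gives the upper bound.

\subsection*{Proof of Theorem~\ref{thm:sob}: lower bound}

We use the following setting twice. Let $\phi$ map a cube to the unit sphere of
$\R^D$. Let $G$ be a standard Gaussian vector in the space of symmetric
$D\times D$ matrices, with inner product $\tr(BB')$. Given $t>0$, let
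$\tau=1/(10\sqrt t)$, and let $\theta=\pm\tau$ have a fair sign independent of
$G$. Put $g(x)=\phi(x)^\top G\phi(x)$, which is $N(0,1)$ for each $x$.

\begin{lem}\label{lem:test}
Let $F^0(x)$ be a fixed function of $x$ and $(G+\theta\,\Id)\phi(x)$, and let
$F$ be a random function. Assume that each of the events $\{F=F^0\}$ and
$\{\operatorname{sign}(\theta)I(F^0)\ge\tau/8\}$ has probability at least
$19/20$. Then any estimator of $I(F)$ that uses on average at most $t$ values of
$F$ has mean square error at least $c/t$.
\end{lem}

\begin{proof}
Suppose that we observe $(G+\theta\,\Id)\phi_u$ for sequentially chosen vectors
$\phi_1,\phi_2,\dots$ The first $u$ observations are equivalent to the
projection of $G+\theta\,\Id$ on
\[ E_u=\{B:B\phi_1=\dots=B\phi_u=0\}^\perp . \]
Let $\Pi_u$ be the orthogonal projector on the span of $\phi_1,\dots,\phi_u$.
Then $\Pi_u\in E_u$ and $\Id-\Pi_u\in E_u^\perp$, so $\Pi_u$ is the projection
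of $\Id$ on $E_u$. Given $\theta$ and the past, observation $u$ therefore
reveals a standard Gaussian vector of $E_u\cap E_{u-1}^\perp$, shifted by
$\theta(\Pi_u-\Pi_{u-1})$. This shift has norm at most $\tau$.

By the chain rule, after at most $20t$ observations the Kullback--Leibler
divergence between the two values of $\theta$ is at most $40t\tau^2=2/5$. By
Pinsker's inequality, any guess of the sign of $\theta$ is then wrong with
probability at least $1/4$.

Run the estimator on $F^0$, interrupt it if it asks for more than $20t$ values,
and use the sign of its output as a guess. The guess is right unless one of the
two events in the statement fails, or the run on $F$ uses more than $20t$
values, or its error is at least $\tau/8$. The first three possibilities have
probability at most $1/20$ each. So the last has probability at least $1/10$,
and the mean square error is at least $\tau^2/640$.
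\end{proof}

Take $t=2N$ and $D=8000t$. Choose $D/2$ non-zero vectors $z\in\N^s$ with
$|z|_\beta\le\nu_{D/2}$. Let $\phi(x)$ have the components
$\sqrt{2/D}\cos(2\pi z^\top x)$ and $\sqrt{2/D}\sin(2\pi z^\top x)$, and set
$F^0=g+\theta$. Then $I(F^0)-\theta=\tr(G)/D$ has variance $1/D$, so its
absolute value exceeds $\tau/2$ with probability at most $1/20$.

Let $F=F^0$ if $\|g\|_2^2\le20$, and $F=0$ otherwise. Since $\E\|g\|_2^2=1$,
Lemma~\ref{lem:test} applies. The function $g$ is a trigonometric polynomial
with frequencies $\pm z\pm z'$, so by Parseval's identity and
\eqref{eq:doubling},
\[ \sum_i\beta_i^{-2}\sum_{j\le r_i}\|\partial_i^jF\|_2^2
   \le C_r\nu_{D/2}^2\le C_r\nu_N^2 . \]
Thus $F/(C_r\nu_N)$ always lies in $\Sob_\beta$. The worst-case error is at
least the average error over this random function, which proves the lower bound.

\subsection*{Proof of Corollary~\ref{cor:sparse}}

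If $N^{1/s_0}\le2e$, the bound $\var[\Inet]\le C/N$ from
Theorem~\ref{thm:oracle} suffices. Otherwise, note that $f\in\Sob_\beta$, with
$r_i=r$, $\beta_i=\sqrt{rs_0}$ on the active coordinates and $\beta_i=0$ on the
others. If $|z|_\beta\le\nu_N$, the average of the $s_0$ active components of
$z$ is at most $x=(r\nu_N^2)^{1/(2r)}$. There are at most $\{e(1+x)\}^{s_0}$ such
vectors. Hence $x\ge N^{1/s_0}/(2e)$ and $\nu_N\ge c_rN^{r/s_0}$, and
Theorem~\ref{thm:sob} applies.

\subsection*{Proof of Theorem~\ref{thm:lip}}

A Lipschitz function belongs to $\Lip_\beta$ if and only if
$\sum_i(\partial_if/\beta_i)^2\le1$ almost everywhere. The upper bound thus
follows from Theorem~\ref{thm:sob}. For the lower bound, we need one
construction for each of the two groups of coordinates in
Lemma~\ref{lem:struct}. We start with the blocks.

\begin{lem}\label{lem:cell}
Let $c_0=10^{-7}$, $b\ge0$, $n\ge1$ and $1/4\le t\le\max(1/2,c_0n^b)$. There is
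a random function $F:[0,1]^{bn}\to[-1,1]$, with Euclidean Lipschitz constant at
most $C\sqrt b$, such that any estimator of $I(F)$ that uses on average at most
$t$ values of $F$ has mean square error at least $c/t$.
\end{lem}

\begin{proof}
If $t\le1/2$, let $F$ be a constant fair sign. With probability at least $1/2$,
no value is requested, so the mean square error is at least $1/2$.

Assume now that $t>1/2$, so that $b\ge1$. We work with angles
$y\in[0,2\pi]^{bn}$ and the uniform probability measure; this changes the
Lipschitz constant by a factor $2\pi$. Take $D=(2n)^b$ and
\[ \phi(y)=v_1\otimes\dots\otimes v_b,\qquad
   v_a=n^{-1/2}(\cos y_{a,i},\sin y_{a,i})_{i\in1:n}. \]
With $G$, $g$, $\tau$ and $\theta$ as before, and $\zeta(x)=\min\{1,(3-x)_+\}$,
define
\[ F^0(y)=\sin\{g(y)+\theta\}\;\zeta\big(|\nabla g(y)|/\sqrt b\big). \]
Each partial derivative $\partial\phi$ is orthogonal to $\phi$, so
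$\partial g=2(\partial\phi)^\top(G+\theta\,\Id)\phi$. Thus $F^0$ has the form
required in Lemma~\ref{lem:test}.

\emph{The integral.} The matrices $\phi\phi^\top$ and $\partial(\phi\phi^\top)$
are orthogonal, so $g(y)$ and $\nabla g(y)$ are independent. Since
$|\partial\phi|^2=1/n$, we have $\E|\nabla g(y)|^2=2b$, and the factor $\zeta$
has expectation at least $1/2$. Hence
\[ \operatorname{sign}(\theta)\,\E[I(F^0)\mid\theta]\ge
   \tfrac12e^{-1/2}\sin\tau\ge\tau/4 . \]
Adding a matrix $B$ to $G$ adds $h=\phi^\top B\phi$ to $g$. This is a
trigonometric polynomial with frequencies of length at most $2\sqrt b$. So
$I(F^0)$ changes by at most $\|h\|_2+\|\nabla h\|_2/\sqrt b\le3\|h\|_2$.
Moreover, $I(\phi\phi^\top)=\Id/D$ gives $\|h\|_2^2\le I(|B\phi|^2)=\tr(B^2)/D$.
By the Gaussian Poincar\'e inequality, $\var[I(F^0)\mid\theta]\le9/D$. By
Chebyshev's inequality, $\operatorname{sign}(\theta)I(F^0)<\tau/8$ has
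probability at most $57600\,t/D\le1/20$.

\emph{The Lipschitz constant.} Almost everywhere,
\begin{equation}\label{eq:grad}
  |\nabla F^0|\le3\sqrt b+\|\nabla^2g\|_{\mathrm{op}}/\sqrt b .
\end{equation}
We may realise $G$ as the symmetric part of a matrix with independent $N(0,1)$
entries. Then $g=T(v_1,\dots,v_{2b})$, where $v_{b+a}=v_a$ and $T$ is a
$2b$-linear form with independent $N(0,1)$ coefficients. Let $\|T\|$ be the
maximum of $|T|$ over unit vectors of $\mathbb C^{2n}$.

We bound $\|T\|$ by the usual covering argument (Tomioka and Suzuki, 2014). The
unit sphere of $\mathbb C^{2n}$ has a $1/(4b)$-net with at most $(9b)^{4n}$
points, and $\|T\|$ is at most twice the maximum of $|T|$ over $2b$-tuples from
this net. At each tuple, the real and imaginary parts of $T$ are centred
Gaussian with variance at most one. Hence
\[ \E\|T\|\le C\sqrt{nb\log(9b)}\le Cb\sqrt n . \]

Let primes denote derivatives along a unit vector of $\R^{bn}$. Then
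$v_a'\perp v_a$, $\sum_{a\le2b}|v_a'|^2=2/n$ and
$\sum_{a\le2b}|v_a''|\le2/\sqrt n$. Let $P(z)=T(v_1+zv_1',\dots,v_{2b}+zv_{2b}')$.
We have
\[ g''=\frac{\mathrm d^2P}{\mathrm dz^2}(0)
   +\sum_{a\le2b}T(v_1,\dots,v_a'',\dots,v_{2b}). \]
For complex $z$, $|v_a+zv_a'|^2=1+|z|^2|v_a'|^2$, so $|P(z)|\le e\|T\|$ on the
circle $|z|=\sqrt n$. Cauchy's estimate gives, at every point and in every
direction,
\[ |g''|\le2e\|T\|/n+2\|T\|/\sqrt n\le8\|T\|/\sqrt n . \]
Let $F=F^0$ if $\|T\|\le20\,\E\|T\|$, and $F=0$ otherwise. By \eqref{eq:grad},
$F$ is $C\sqrt b$-Lipschitz, and Lemma~\ref{lem:test} applies.
\end{proof}

For the grid coordinates, products of one-dimensional bumps would have
exponentially small total mass. We use random balls instead.

\begin{lem}\label{lem:bumps}
Let $q_1,\dots,q_d\ge1$. There are finitely many Lipschitz functions
$\chi_j:[0,1]^d\to[0,1]$, at most one of which is non-zero at any point, such
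that
\[ |\partial_i\chi_j|\le q_i-1,\qquad I(\chi_j)\le23^d\Big/\prod_iq_i,\qquad
   \sum_jI(\chi_j)\ge1/30 . \]
\end{lem}

\begin{proof}
On the torus, let $\dist(x,y)=\sum_i(q_i-1)\min_{u\in\mathbb Z}|x_i-y_i-u|$, and
let $v(\rho)$ be the volume of a ball of radius $\rho$. Shrinking a ball centred
at $0$ within $[-1/2,1/2]^d$ shows that $v(d+2)\le(1+2/d)^dv(d)\le e^2v(d)$. Also,
\[ v(d+1)\le e^{d+1}\prod_i\int_{-1/2}^{1/2}e^{-(q_i-1)|x|}\,\mathrm dx
   \le e^{d+1}\prod_i\frac3{q_i}\le23^d\Big/\prod_iq_i . \]
Draw $J=\lceil1/\{2v(d+2)\}\rceil$ independent uniform centres. Let $E_j$ be the
set of points within distance $d$ of centre $j$ and at distance more than $d+2$
from all the other centres. The expected total volume of these sets is at least
\[ Jv(d)\{1-(J-1)v(d+2)\}\ge1/(4e^2)\ge1/30 . \]
Fix centres that achieve this bound. The sets $E_j$ are at mutual distance at
least $2$. For each non-empty $E_j$, take $\chi_j=\{1-\dist(\cdot,E_j)\}_+$. This
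function equals $1$ on $E_j$ and vanishes outside a ball of radius $d+1$.
\end{proof}

We can now prove the lower bound. We show that
$e_N(\Lip_\beta)\ge c/(\nu_N\sqrt N)$ for every integer $N\ge1$, which suffices
by \eqref{eq:doubling}. As before, we sort the weights and discard those equal
to zero. Apply Lemma~\ref{lem:struct} with $\gamma=\nu_N\beta$ and $K=1380/c_0$.
By (a), $|A|>N$, so $n^b\prod_iq_i\ge K^dN$.

Take the functions $\chi_j$ of Lemma~\ref{lem:bumps}. Add together those with
integral below $1/(240N)$, in groups whose total integral lies between
$1/(240N)$ and $1/(120N)$, and discard the incomplete last group, if any. We
keep the notation $\chi_j$ for the resulting family, which obeys the same
derivative bounds.

Put $\omega_j=I(\chi_j)$ and $t_j=60N\omega_j$. Then
$\sum_j\omega_j\ge1/30-1/240$ and $t_j\ge1/4$. A merged function has
$t_j\le1/2$, and any other has $t_j\le60(23/K)^dn^b\le c_0n^b$. We may therefore
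draw independent functions $F_j$ from Lemma~\ref{lem:cell}, with $t=t_j$, and
set
\[ f(x)=\sum_j\chi_j(x_1,\dots,x_d)\,F_j(x_{d+1},\dots,x_{d+bn}). \]
At most one term is non-zero at each point, so, almost everywhere,
\[ \sum_i\frac{(\partial_if)^2}{\gamma_i^2}\le
   \sum_{i\le d}\frac{(q_i-1)^2}{\gamma_i^2}+\frac{Cb}{\gamma_{d+bn}^2}\le C . \]
Hence $f/(C\nu_N)\in\Lip_\beta$.

Consider an algorithm $\widehat I$ that uses at most $N$ values of $f$. Let
$\mathcal T$ consist of its internal randomness and of the values it observes.
Each evaluation is equivalent to one evaluation of at most one $F_j$, whose
index is determined by the past. By induction on the number of evaluations, the
$F_j$ are conditionally independent given $\mathcal T$. Therefore
\[ \E\big[\{\widehat I-I(f)\}^2\big]\ge\E\,\var[I(f)\mid\mathcal T]
   =\sum_j\omega_j^2\,\E\,\var[I(F_j)\mid\mathcal T]. \]
The indices $j$ for which the expected number of evaluations of $F_j$ exceeds
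$t_j$ have total weight $\sum\omega_j\le1/60$. The other indices thus have total
weight at least $1/80$. For each of them, Lemma~\ref{lem:cell} applies to the
estimator $\E[I(F_j)\mid\mathcal T]$, with the remaining functions treated as
internal randomness. The corresponding term is at least
$c\omega_j^2/t_j=c\omega_j/(60N)$. The mean square error is therefore at least
$c/N$, and dividing $f$ by $C\nu_N$ completes the proof.

\subsection*{Proofs of Propositions~\ref{prop:tree} and~\ref{prop:lin}}

Let $X$ be uniform on a rectangle $R$ with sides $h_i$. The main effects
$\E[f(X)\mid X_i]$ are uncorrelated, and have slope at least $\lambda$ for
$i\le d$. With the inequality of arithmetic and geometric means, this gives
\[ \var[f(X)]\ge\frac{\lambda^2}{12}\sum_{i\le d}h_i^2
   \ge\frac{d\lambda^2}{12}\vol(R)^{2/d}. \]
Suppose that stratum $R$ receives $n_R$ points. The variance of the estimator is
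then at least $d\lambda^2/12$ times
\[ \sum_R\frac{\vol(R)^{2+2/d}}{n_R}\ge
   \frac1N\Big(\sum_R\vol(R)^{1+1/d}\Big)^2\ge N^{-1-2/d}. \]
Here we used the Cauchy--Schwarz inequality, then Jensen's inequality and the
fact that there are at most $N$ strata. This proves
Proposition~\ref{prop:tree}.

Proposition~\ref{prop:lin} follows from a rank argument, as in Welch (1974). Let
$f_{ij}(x)=2\cos(\pi x_i)\cos(\pi x_j)$ for $i,j\in1:2N$. The matrix of the
integrals $I(f_{ij})$ is the identity, whereas the matrix of their estimates has
rank at most $N$. The squared errors therefore always sum to at least $N$. Hence
one of the $4N^2$ entries has mean square error at least $1/(4N)$.

\end{document}
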